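# Kidney Exchange: An Elementary Deterministic Parameterized Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In a kidney exchange, patients with incompatible donors obtain transplants along cycles, or along chains started by altruistic donors. The computational problem asks whether $t$ patients can be served when the lengths of cycles and chains are limited by the input. Banik, Bhore, Dey and Sahu stated that it can be solved deterministically in time $O^\star((4e)^t)\approx O^\star(10.88^t)$. Tian and Xiao observed that their argument is incomplete, and obtained $O^\star(6.855^t)$ using representative sets and algorithms for long paths and cycles.

We give a short, self-contained proof of the $O^\star(6.855^t)$ bound, and hence of the $O^\star((4e)^t)$ bound, for arbitrary length limits. The algorithm is a single dynamic program whose only tools are breadth-first search and Lagrange interpolation in one variable.

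## 1 Introduction

Many patients who need a kidney have a willing donor with whom they are medically incompatible. Exchange programs pool such pairs, so that the donor of one pair can give to the patient of another. The transplants form cycles, or chains that begin at an altruistic donor who has no paired patient. Hospitals can coordinate only a limited number of operations, so both kinds of exchange have bounded length.

Selecting the exchanges is an NP-complete problem of packing paths and cycles in a directed graph. Its standard parameter is the number $t$ of patients served. The known fast algorithms for this parameter rely on substantial derandomization machinery. We show that this machinery can be avoided.

### 1.1 Our Contribution

| Proof | Deterministic time | Tools used without proof |
|---|---|---|
| Banik et al. [1] (incomplete) | $O^\star(10.88^t)$ | perfect hash families; colorful path detection |
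| Tian and Xiao [9] | $O^\star(6.855^t)$ | fast computation of representative sets; algorithms for $k$-Path and Long Directed Cycle |
| This paper | $O^\star(6.855^t)$ | breadth-first search; Lagrange's formula |

*Table 1: Comparison of proofs.*

Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^4<6.855<4e$. The following statement contains the main theorem of Banik et al. [1, Theorem 1].

**Theorem 1.** *Kidney Exchange, with arbitrary length limits given in the input, can be solved deterministically in time $O^\star(\varphi^{4t})$. In particular, it can be solved in time $O^\star((4e)^t)$.*

There are two difficulties, and each has a short resolution.

The first is that a solution need not be small: it may be one cycle with far more than $t$ vertices. Tian and Xiao treat this case with a separate algorithm for Long Directed Cycle. We only look for a path on $2t$ vertices with a short enough return route, and *we allow that route to cross the path*. The resulting closed walk splits into two cycle packings, one of which serves $t$ patients. Long cycles therefore require only a distance test.

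The second is to keep up to $2t$ vertices distinct without recording them. We weight a sequence of vertices by the product of their squared differences, which is positive exactly when they are distinct. This weight is a polynomial of low degree in each vertex yet to be chosen. It is therefore enough to *store its sums at a few fixed points and interpolate*.

### 1.2 Related Work

Maiti and Dey [6] proved fixed-parameter tractability in $t$ by color coding. Hébert-Johnson et al. [5] obtained randomized time $O^\star(4^t)$ and deterministic time $O^\star(14.34^t)$. The argument of Banik et al. [1] uses $t$ colors. As Tian and Xiao [9] point out, this misses solutions such as two cycles of length $t-1$. To our knowledge, [9] contains the only previous complete proof of the bound stated in [1]. It takes all three of its tools in Table 1 from Fomin et al. [4].

Several ingredients below are known.

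- The size bound for minimal solutions without long cycles, and the device of building a packing one step at a time, appear in [9].
- Completing an initial segment of a long cycle by a return path is used in [4], where the return path must avoid the segment. Splitting a regular bipartite graph into perfect matchings is Kőnig's classical argument.
- Indexing partial solutions by a set that they must avoid goes back to Monien [7].
- Weighting walks by squared Vandermonde determinants is due to Brand, Dell and Husfeldt [2]. Brand and Pratt [3] computed such sums over walks on $k$ vertices in time $O^\star(\varphi^{2k})$, with tables of the same sizes as ours. Their update step uses identities among minors of Hankel matrices and an auxiliary dynamic program.

We have not found two steps in earlier work: the distance test for long cycles (Lemma 1), and the replacement of that update step by interpolation (Lemma 2). The proof of Theorem 1 invokes none of the results above.

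## 2 Preliminaries

Write $[k]=\{1,\dots,k\}$. A compatibility graph is a loopless directed graph $G=(V,A)$ on $n$ vertices, with a set $B\subseteq V$ of *altruists*. The other vertices are *patients*. Altruists receive no kidney, so no arc enters $B$.

**Definition 1 (Kidney Exchange).** The input is $(G,B,\ell_p,\ell_c,t)$. A *chain* is a path starting in $B$. A *solution* is a collection of vertex-disjoint chains of length at most $\ell_p$ and cycles of length at most $\ell_c$ that together contain at least $t$ patients. The task is to decide whether a solution exists.

Paths and cycles do not repeat vertices, while walks may. Length counts arcs. We write $\operatorname{dist}(v,u)$ for the length of a shortest path from $v$ to $u$ in $G$, or $\infty$ if there is none. The notation $O^\star$ suppresses factors polynomial in the input size. We assume $1\le t\le n$, since other instances are trivial.

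## 3 An Elementary Deterministic FPT Algorithm Parameterized by $t$

The proof has three steps. We first replace solutions by witnesses on at most $2t$ vertices. We then write a recurrence that detects witnesses. Finally, we evaluate it on small tables by interpolation.

### 3.1 Small Witnesses

For $u,v\in V$ and $j\ge1$, call the triple $(u,v,j)$ *good* if at least one of the following holds:

- **(a)** $u\in B$ and $j-1\le\ell_p$;
- **(b)** $(v,u)\in A$ and $j\le\ell_c$;
- **(c)** $j=2t$ and $j-1+\operatorname{dist}(v,u)\le\ell_c$.

A path from $u$ to $v$ on $j$ vertices is *good* if $(u,v,j)$ is good. A *witness* is a collection of vertex-disjoint good paths with at most $2t$ vertices in total, at least $t$ of which are patients.

**Lemma 1.** *An instance has a solution if and only if it has a witness.*

*Proof.* Take a solution with the fewest vertices. If it has a cycle of length at least $2t$, then $2t$ consecutive vertices of that cycle form a path satisfying (c). This path alone is a witness. Otherwise the solution has at most $2t$ vertices:

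- Suppose it contains a chain. By minimality, every chain contains a patient and exactly $t$ patients are covered, since otherwise the last vertex of some chain could be deleted. Hence there are at most $t$ altruists.
- Suppose it contains only cycles. A single cycle has fewer than $2t$ vertices by assumption. If there are several, split them into two nonempty groups. By minimality, each group has fewer than $t$ vertices.

Deleting one arc from each cycle now gives a witness.

Conversely, take a witness. If each of its paths satisfies (a) or (b), closing those that satisfy (b) gives a solution. Otherwise some path $P$, from $u$ to $v$, satisfies (c). Let $R$ be a shortest path from $v$ to $u$. Let $D$ be the directed multigraph formed by $P$ and $R$, with common arcs taken twice. It has $m$ arcs, where $2t\le m\le\ell_c$.

At every vertex of $D$ the indegree equals the outdegree and is 1 or 2. Add a loop wherever it is 1. Form a bipartite multigraph with an edge $x^{\rm out}y^{\rm in}$ for each arc $(x,y)$, including the loops. It is 2-regular, hence a disjoint union of even cycles, so we can color its edges alternately red and blue.

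Each vertex of $D$ now has one incoming and one outgoing arc of each color. Thus each color class consists of vertex-disjoint cycles and loops. One class contains at least $m/2\ge t$ of the original arcs. Discard its loops. The remaining cycles lie in $G$, have length at most $m\le\ell_c$, and cover at least $t$ vertices. These vertices are patients because no arc enters $B$. So the cycles form a solution. $\square$

### 3.2 Dynamic Programming Formulation

Put $k=2t$, and rename the vertices of $G$ as the negative integers $-1,\dots,-n$. Let $\pi(w)$ be 1 for a patient and 0 for an altruist.

We read a witness one vertex at a time, path after path. A *state* is either the start state $q_0$ or a tuple
$$(u,v,j,s)\in V\times V\times[k]\times\{0,\dots,k\}.$$
The tuple records that the current path runs from $u$ to $v$ on $j$ vertices, and that $s$ patients have been read in total. Its *label* is $v$. It is *final* if $(u,v,j)$ is good and $s\ge t$. For each $w\in V$ we have the following transitions, whenever the target is a state:
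$$
\begin{aligned}
q_0&\to(w,w,1,\pi(w)),\\
(u,v,j,s)&\to(u,w,j+1,s+\pi(w))&&\text{if }(v,w)\in A,\\
(u,v,j,s)&\to(w,w,1,s+\pi(w))&&\text{if }(u,v,j)\text{ is good}.
\end{aligned}
$$
There are $N=O(n^2k^2)$ states. All transitions can be listed in polynomial time, using breadth-first search for (c).

An *$i$-walk to $q$* is a sequence of $i$ transitions leading from $q_0$ to $q$. Its labels $x_1,\dots,x_i$ are those of the states after $q_0$. Then:

> $(*)$ A witness exists if and only if, for some $i\le k$, some $i$-walk to a final state has distinct labels.

Indeed, listing the paths of a witness gives such a walk. Conversely, cutting the label sequence of such a walk before each state with $j=1$ gives a witness.

For $0\le i\le k$, a state $q$ and a set $Y$ of $k-i$ integers, define
$$
DP_i(q,Y)=\sum_{i\text{-walks to }q}\ \ \prod_{1\le a<b\le i}(x_a-x_b)^2\ \prod_{a=1}^{i}\prod_{y\in Y}(x_a-y)^2. \tag{1}
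$$
One may think of $Y$ as holding places for the vertices still to be read. The *$i$-th table* consists only of the values with $Y\subseteq[k+i]$.

Every summand in (1) is nonnegative. In a table entry, no factor $x_a-y$ vanishes, since $x_a<0<y$. Hence a table entry is positive exactly when some $i$-walk to $q$ has distinct labels. By Lemma 1 and $(*)$, **the answer is yes if and only if some table has a positive entry at a final state.**

The value $DP_0(q,Y)$ is 1 for $q=q_0$ and 0 otherwise. For $i\ge1$ we have $DP_i(q_0,Y)=0$. Now let $0\le i<k$, let $q\ne q_0$ have label $x$, and let $Y\subseteq[k+i+1]$ have $k-i-1$ elements. Grouping walks by their last transition gives
$$
DP_{i+1}(q,Y)=\Big(\prod_{y\in Y}(x-y)^2\Big)\sum_{q'\to q}DP_i\big(q',Y\cup\{x\}\big). \tag{2}
$$
Here the element $x$ added to $Y$ supplies the factors $(x_a-x)^2$ between the last label and the earlier ones.

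### 3.3 Interpolating the Missing Values

The values on the right of (2) are not in the $i$-th table, but they can be recovered from it.

**Lemma 2.** *For $0\le i<k$, each entry of the $(i+1)$-st table can be computed in polynomial time, given access to the $i$-th table.*

*Proof.* Fix a state $q'$ and any set $Z$ of $k-i-1$ integers. For $z\notin Z$, the value $DP_i(q',Z\cup\{z\})$ is a polynomial in $z$ of degree at most $2i$. This is because $z$ occurs in each summand of (1) only through the $i$ factors $(x_a-z)^2$.

The set $[k+i]\setminus Z$ has at least $(k+i)-(k-i-1)=2i+1$ elements. Let $S$ consist of $2i+1$ of them. Lagrange's formula gives
$$
DP_i\big(q',Z\cup\{z\}\big)=\sum_{r\in S}DP_i\big(q',Z\cup\{r\}\big)\prod_{r'\in S\setminus\{r\}}\frac{z-r'}{r-r'}. \tag{3}
$$
Thus any one element of the set argument can be traded for elements of $[k+i]$, leaving the others unchanged.

The set $Y\cup\{x\}$ in (2) has at most two elements outside $[k+i]$, namely $x$ and possibly $k+i+1$. At most two rounds of (3) therefore express each term of (2) through at most $(2i+1)^2$ entries of the $i$-th table.

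It remains to bound the numbers involved. All labels and set elements lie between $-n$ and $2k$. By (1), every value of $DP$ that we use is an integer between 0 and $N^k(n+2k)^{k^2}$. The coefficients in (3) have numerators and denominators of absolute value at most $(n+2k)^{2k}$. Exact rational arithmetic therefore takes polynomial time. $\square$

### 3.4 Run Time Analysis

The algorithm fills the tables for $i=0,\dots,k$ using Lemma 2. It answers yes if some entry at a final state is positive, which is correct by Section 3.2.

The $i$-th table has $N\binom{k+i}{k-i}$ entries. Since $\varphi^{-1}+\varphi^{-2}=1$, keeping one term of a binomial expansion gives
$$
1=(\varphi^{-1}+\varphi^{-2})^{k+i}\ \ge\ \binom{k+i}{k-i}(\varphi^{-1})^{2i}(\varphi^{-2})^{k-i}=\binom{k+i}{k-i}\varphi^{-2k}.
$$
So there are at most $(k+1)N\varphi^{2k}$ entries in all, each computed in polynomial time. As $k=2t$, the theorem follows.

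**Theorem 1 (restated).** *Kidney Exchange, with arbitrary length limits given in the input, can be solved deterministically in time $O^\star(\varphi^{4t})$. In particular, it can be solved in time $O^\star((4e)^t)$.* $\square$

A solution can be found within the same bound. Examine the arcs in turn, deleting each one whose removal leaves a yes-instance. The surviving arcs form a solution.

## 4 Conclusion

The deterministic $O^\star(6.855^t)$ bound for Kidney Exchange follows from an alternating two-coloring and one recurrence evaluated by interpolation. It needs no hash families, representative sets or long-cycle algorithm.

Lemma 1 can also be combined with heavier tools. Consider circuits over the Boolean semiring in which every product gate multiplies one input by a variable. Nederlof [8, Theorem 1.2] decides deterministically, in time $O^\star(2^{i+O(\sqrt i\log^2 i)})$, whether such a circuit has a multilinear monomial of degree $i$. The sum of $X_{x_1}\cdots X_{x_i}$ over all $i$-walks to final states has such a circuit of polynomial size, obtained by grouping walks by their last transition. By $(*)$, applying his theorem for each $i\le2t$ solves Kidney Exchange in deterministic time $O^\star(4^{t+o(t)})$. Unlike Theorem 1, this bound rests on a substantial cited result, and it would be interesting to prove it by equally elementary means.
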